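# What a Mutual Information Gap Guarantees: Sharp Limits of Cross-Modal Distillation in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross-modal Complementarity Hypothesis (CCH) of Xie, Xu and Sanguinetti predicts that a teacher helps when the student representation shares more information with the teacher than with the label. It has been proved for a jointly Gaussian teacher, a small distillation weight and an unregularized baseline. We ask how much the gap between these two informations can guarantee. Our setting is linear regression with white Gaussian student inputs, Gaussian label noise of variance $\sigma^2$, and $\kappa$ samples per dimension. The teacher may be any finite-valued variable, and the learner may be any algorithm.

We prove an explicit lower bound $R$ on the asymptotic minimax risk, using Gaussian teachers. Its tightness depends on the noise variance $\tau$ of the student representation with which the gap is measured. If $\kappa\tau\ge\sigma^2+R$, then $R$ is the exact minimax risk over all teachers, and it can be approached in polynomial time. This covers the student trained by optimal ridge regression or, for $\kappa>1$, by least squares. For $\kappa\ge2$ the threshold is sharp: below it, we construct non-Gaussian teachers that force a strictly larger risk. For the population-optimal student, no gap of any size guarantees a gain.

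## 1 Introduction

In cross-modal knowledge distillation (KD), a student learns from its own modality, from labels, and from a teacher whose modality will be missing at test time. Teacher data can be expensive, so it is useful to know in advance what they are worth.

Xie et al. (2025) proposed comparing two mutual informations. If $H_1$ and $H_2$ are the teacher and student representations and $Y$ is the label, their CCH predicts a benefit when the *gap*
$$I(H_1;H_2)-I(H_2;Y)$$
is positive. They prove that, in a jointly Gaussian model, a small amount of distillation then improves on least squares.

That theorem leaves three questions open.

First, its baseline is weak. With a teacher that always outputs zero, their objective returns the least squares estimate divided by $1+\lambda$. This already improves on least squares for small $\lambda$, so the contribution of a teacher should be measured against the best learner without one.

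Second, the theorem uses only the sign of the gap, and only for Gaussian teachers.

Third, the theorem takes $H_2$ to be the population-optimal prediction, whereas experiments can only use a trained student. For Gaussian teachers the two choices give equivalent criteria. We show that for general teachers they lead to opposite conclusions.

For linear regression with white Gaussian inputs and Gaussian label noise, in the proportional limit, we contribute the following.

- **A lower bound for all algorithms**, given explicitly in terms of the gap. With at least four samples per dimension, it equals the label-only risk with an explicit number of extra labels per dimension. For a fixed gap, that number stays bounded as the sample size grows.
- **A matching learner for all finite-valued teachers**, when the gap is measured with the trained ridge or least squares student. The teacher may depend arbitrarily on all input coordinates and on the label noise.
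- **A sharp threshold for the student representation.** With at least two samples per dimension, we find exactly how accurate the measuring student can be before the Gaussian guarantee fails. For the population-optimal student, the guaranteed gain is zero at every sample ratio.

## 2 Related work

### 2.1 Unimodal KD

Classical KD fits a mixture of labels and teacher outputs (Hinton et al., 2015). Dang et al. (2026) compute the risk of optimally mixed self-distillation in ridge regression. Javanmard et al. (2025) use approximate message passing (AMP) to find the best nonlinear combination of labels and current predictions for retraining, in Gaussian mixtures and in generalized linear models with a known link. Our learner also retrains on nonlinear pseudo-labels, but it has no model of the teacher.

### 2.2 Cross-modal KD

**Criteria for transfer.** Training-only inputs were formalized by Vapnik and Vashist (2009) and connected with KD by Lopez-Paz et al. (2016). Xue et al. (2023) attribute successful transfer to label-relevant features common to both modalities.

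The closest work to ours is Xie et al. (2025). The survey of Wen et al. (2026) records their criterion as a sufficient condition in a Gaussian, small-weight model, with a converse that has only been observed empirically. Jo and Um (2026) derive the exact gain from mixing labels and teacher outputs under a fixed linear solution map. They also show that neither teacher risk nor a label-blind criterion determines whether that gain is positive. Li and He (2026) give information-theoretic generalization bounds for KD. To our knowledge, no earlier work determines the risk that a given gap guarantees over all teachers and learners.

**Theoretical tools.** The label-only minimax risk is that of ridge regression (Dicker, 2016). Our iteration is a leave-one-out form of AMP (Bayati and Montanari, 2011; Rangan, 2011), and leave-one-out analysis of AMP was developed by Bao et al. (2023). We prove the recursion we need directly, because our teachers need not depend on the input through finitely many projections.

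The orthogonalized pseudo-labels follow Ma and Ping (2017). The comparison with Gaussian teachers rests on the inequalities of Stam (1959) and is related to the single-crossing property of Guo et al. (2011). The oscillating teacher in our converse borrows the periodic signal of continuous LWE (Bruna et al., 2021), although our bound is unconditional.

## 3 The value of the complementarity gap

Let the student input and the label satisfy
$$x\sim\mathcal N(0,I_p),\qquad S=w^Tx,\qquad y=S+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),$$
where $\varepsilon$ is independent of $x$, $\sigma>0$, and $|\|w\|-1|\le p^{-1/3}$. The teacher representation $T$ takes values in $\{1,\dots,K\}$ and has an **arbitrary** joint law with $(x,y)$. The constant $K$ can be as large as we wish, so continuous representations enter through quantization.

A learner sees $n$ independent copies of $(x,y,T)$, where $n/p\to\kappa\in(0,\infty)$. It does not know their law $P$. Its excess risk is $\mathbb E\|\hat w-w\|^2$.

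We model the student representation by
$$H_\tau=S+\sqrt\tau Z,$$
where $Z$ is an independent standard Gaussian, and we define
$$\mathrm{Gap}_\tau(P)=I(T;H_\tau)-I(H_\tau;y).$$
The case $\tau=0$ is the population-optimal student in the theorem of Xie et al. Proposition 2 below shows that trained students correspond to $\tau>0$.

The risk guaranteed by a gap of at least $\Delta$ is
$$M(\tau,\Delta)=\sup_K\ \limsup_{p\to\infty}\ \inf_{\hat w}\ \sup_{P:\ \mathrm{Gap}_\tau(P)\ge\Delta}\mathbb E\|\hat w-w\|^2 .$$

We measure gaps on a Gaussian scale. Put $q_0=1+\sigma^{-2}$, the limiting precision of $S$ given $y$. A Gaussian teacher given which $S$ has precision $q_0+g$ has gap
$$\Delta_\tau(g)=\frac12\log\frac{\tau+1/q_0}{\tau+1/(q_0+g)}. \tag{1}$$
As $g$ runs from $0$ to $\infty$, this increases from $0$ to $\Delta_\tau(\infty)$, the gap of the teacher $S$ itself. Note that $\Delta_0(\infty)=\infty$.

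Let $X$ be the $n\times p$ input matrix, and let $\mu$ be the limiting Marchenko–Pastur spectral law of $X^TX/p$. For $\theta\in[0,1]$ set $c_\theta(s)=s/(1-\theta+\theta s)$, with $c_\theta(0)=0$, and define
$$F(g,\theta)=\int\frac{\mu(ds)}{1+s/\sigma^2+g\,c_\theta(s)},\qquad R(g)=\max_{0\le\theta\le1}F(g,\theta). \tag{2}$$
The parameter $\theta$ is the fraction of a Gaussian teacher's error that is a linear function of $x$. The function $R$ is continuous and strictly decreasing. The value $R(0)$ is the label-only minimax risk, attained by optimally tuned ridge regression.

**Theorem 1.** *Let $\tau\ge0$, $g>0$ and $\Delta=\Delta_\tau(g)$.*

*(a) We have $R(g)\le M(\tau,\Delta)\le R(0)$. The lower bound already holds over quantized jointly Gaussian teachers.*

*(b) If*
$$\kappa\tau\ge\sigma^2+R(g), \tag{3}$$
*then $M(\tau,\Delta)=R(g)$. For every fixed $K$ and $\eta>0$, a polynomial-time learner has asymptotic worst-case risk at most $R(g)+\eta$.*

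*(c) If $\kappa\ge2$ and (3) fails, then $M(\tau,\Delta)>R(g)$.*

*(d) We have $M(\tau,\Delta)\ge R(0)-\kappa\Delta/\Delta_\tau(\infty)$. In particular, $M(0,\Delta)=R(0)$ for every $\Delta>0$.*

Condition (3) has a direct meaning. An estimator with risk $R$ can be debiased into a representation with noise $(\sigma^2+R)/\kappa$. Thus, for $\kappa\ge2$:

> A gap guarantees its Gaussian value exactly when it is measured with a representation no more accurate than the debiased version of the student it promises.

The next result identifies $\tau$ for students trained without the teacher.

**Proposition 2.** *Let $\hat w$ be optimally tuned ridge regression, or least squares when $\kappa>1$. Set, respectively,*
$$\tau=\frac{\sigma^2+R(0)}{\kappa}\qquad\text{or}\qquad\tau=\frac{\sigma^2}{\kappa-1}.$$
*For fixed $K$, the quantity $I(T;\hat w^Tx)-I(\hat w^Tx;y)$, computed on a fresh sample with $\hat w$ held fixed, differs from $\mathrm{Gap}_\tau(P)$ by a term that tends to zero in probability, uniformly in $P$.*

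**Corollary 3.** *For either value of $\tau$ in Proposition 2,*
$$M(\tau,\Delta_\tau(g))=R(g)<R(0)\quad\text{for all }g>0,\qquad M(\tau,\Delta)=R(0)\quad\text{for all }\Delta\le0.$$

Both values of $\tau$ satisfy (3), since $R(g)\le R(0)$ and, for $\kappa>1$, $R(0)\le\sigma^2/(\kappa-1)$. The statement for $\Delta\le0$ follows from part (a) by letting $g\downarrow0$.

With these trained students, the CCH is therefore exactly the condition on the gap that guarantees an improvement on the label-only minimax risk. An individual teacher with a negative gap may still help.

Theorem 1(b) is proved in Appendix A, the lower bounds in Appendix B, and Proposition 2 in Appendix C.

## 4 Examples

### 4.1 The gap in units of labels

For $\kappa\ge4$ the law $\mu$ is supported in $[1,\infty)$, so $\theta=1$ is a maximizer in (2). Identity (5) below gives
$$\frac1{R(g)}=1+g+\frac{\kappa}{\sigma^2+R(g)}. \tag{4}$$
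This is the label-only equation with $\kappa$ replaced by $\kappa+g(\sigma^2+R(g))$. Under (3), the gap is thus worth exactly $g(\sigma^2+R(g))$ extra labels per dimension in the worst case.

Fix a gap $\Delta>0$ measured with either trained student, and let $\kappa\to\infty$. Then $\tau\to0$, and this number tends to
$$(1+\sigma^2)(e^{2\Delta}-1).$$
No fixed gap can guarantee a fixed percentage reduction in risk at all sample ratios.

### 4.2 A numerical instance

Take $\sigma=1$ and $\kappa=4$. Least squares has risk $1/3$, and the best label-only risk is $\sqrt5-2\approx0.236$.

Suppose the gap measured with the least squares student is $\frac12\log\frac32\approx0.20$ nats. Then (1) gives $g=5/2$ and (4) gives $R(g)=1/7$. Risk arbitrarily close to $1/7$ is achievable for every such teacher, and no learner can guarantee less.

The threshold (3) is $\tau=2/7$, which is the noise of least squares trained on $4.5p$ samples. Suppose the measuring student is trained at any larger sample ratio, while the learner still has $4p$ samples. Then the gap $\Delta_\tau(5/2)$ no longer certifies risk $1/7$.

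## 5 Conclusion

In Gaussian linear regression, the complementarity gap of the trained ridge or least squares student has an exact worst-case value, and Gaussian teachers attain it. The gap of the population-optimal student has no worst-case value. For $\kappa\ge2$, condition (3) marks exactly where the Gaussian value stops being guaranteed.

We have not determined the threshold for $\kappa<2$, where we prove only that (3) is sufficient. Nor have we computed $M$ at positive $\tau$ below the threshold. The matching learner uses nonlinear pseudo-labels, so its guarantee does not transfer to the usual KD objective. The degree of its running time depends on the fixed parameters and the target accuracy.

## Appendix A. Theoretical analysis: the matching learner

We use three standard facts throughout the appendices.

- For $\alpha,\beta>0$, the number $e=\int\frac{\alpha\beta}{\beta+\alpha s}\,\mu(ds)$ is the unique positive solution of the Marchenko–Pastur equation
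$$\frac1e=\frac1\alpha+\frac\kappa{\beta+e}. \tag{5}$$
For $\kappa>1$ we also have $\int s^{-1}\mu(ds)=1/(\kappa-1)$.
- If $T$ takes $K$ values, then $I(T;H)$ is uniformly continuous in the law of $(T,H)$ for total variation, with a modulus depending only on $K$.
- Bessel's inequality gives $\|\mathbb E[xf]\|^2\le\mathbb E|f|^2$.

In this appendix, $O(\epsilon_n)$ denotes a quantity whose $L^r$ norm is at most $C_r\epsilon_n$ for every $r<\infty$. Likewise, $o(1)$ means convergence to zero in every such $L^r$. For vectors, both refer to the Euclidean norm. An $O(1)$ quantity that tends to zero in probability is $o(1)$.

We write $z=(x,y,T)$ for a fresh sample and $\mathbb E_z$ for integration over it. We write $\mathbb E_j$ for integration over the training sample $z_j$.

### A.1 Leave-one-out programs

A function is *admissible* if it is a finite sum of the form
$$\phi(t,y,h)=\alpha y+\beta h+\sum_l\gamma_l\mathbf 1\{t=t_l\}\cos(\nu_ly+\omega_lh+\chi_l).$$

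An estimator assigns a vector to each subset $J\subseteq[n]$ of the samples. We omit $J$ when $J=[n]$. A *program* starts from the zero estimator and performs finitely many operations, with constants independent of $p$. Each operation is either a linear combination of earlier estimators or a *step*
$$u^+(J)=u(J)+\frac1n\sum_{j\in J}x_j\psi_j(J), \tag{6}$$
$$\psi_j(J)=\phi\big(T_j,y_j,x_j^Ta(J\setminus j)\big)-x_j^Tu(J\setminus j).$$
Here $a$ and $u$ are earlier estimators and $\phi$ is admissible.

A program with $d$ steps only needs subsets that omit at most $d$ samples, so it runs in polynomial time. Write $D_iu(J)=u(J)-u(J\setminus i)$.

**Lemma 4.** *Every estimator in a program satisfies, uniformly in $P$, $J$ and $i\ne k$,*
$$u=O(1),\qquad D_iu=O(n^{-1/2}),\qquad D_iD_ku=O(n^{-1}).$$
*Changing the real constants of the program by at most $\eta\le1$ changes $u$ by $O(\eta)$.*

*Proof.* We use induction, and only steps need attention. The vector $x_j$ is independent of estimators that omit $j$. The first two $h$-derivatives of $\phi$ are bounded. Hence, for distinct $i,j,k$,
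$$\psi_j=O(1),\qquad D_i\psi_j=O(n^{-1/2}),\qquad D_iD_k\psi_j=O(n^{-1}).$$

For any scalars $b_j$,
$$\Big\|\frac1n\sum_jx_jb_j\Big\|\le\frac{\|X\|_{\rm op}}{\sqrt n}\Big(\frac1n\sum_jb_j^2\Big)^{1/2},\qquad\frac{\|X\|_{\rm op}}{\sqrt n}=O(1).$$
The three bounds follow by applying this and $x_i=O(\sqrt n)$ to (6) and to
$$D_iu^+=D_iu+\frac{x_i\psi_i}n+\frac1n\sum_{j\ne i}x_jD_i\psi_j,$$
$$D_iD_ku^+=D_iD_ku+\frac{x_iD_k\psi_i+x_kD_i\psi_k}n+\frac1n\sum_{j\ne i,k}x_jD_iD_k\psi_j.$$

Changing the constants changes $\phi$ by at most $C\eta(1+|y|+|h|)$. The same induction gives the last claim. ∎

Call a random vector $\delta$ *diffuse* if $\delta=O(1)$ and $\|\mathbb E\delta\delta^T\|_{\rm op}\to0$. A diffuse vector is asymptotically orthogonal to every bounded deterministic vector.

**Lemma 5.** *Consider two steps, possibly equal, built from $(\phi,a,u)$ and $(\tilde\phi,\tilde a,\tilde u)$. Put $U=\phi(T,y,a^Tx)$ and define $\tilde U$ similarly. Suppose that, for bounded deterministic vectors $v,\tilde v$ and a constant $t$,*
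$$\mathbb E_z[xU]=v+o(1),\qquad\mathbb E_z[x\tilde U]=\tilde v+o(1),$$
$$\mathbb E_z[(U-u^Tx)(\tilde U-\tilde u^Tx)]=\kappa t+o(1).$$
*Then $u^+-v$ is diffuse, and $\langle u^+-v,\tilde u^+-\tilde v\rangle=t+o(1)$.*

*Proof.* Let $m_j=\mathbb E_j[x_j\psi_j]$ and $\zeta_j=x_j\psi_j-m_j$. Lemma 4 and Bessel's inequality give $m_j=v-u+o(1)$ and $D_im_j=O(n^{-1/2})$. Therefore
$$u^+-v=\frac1n\sum_j\zeta_j+o(1),\qquad\mathbb E_j\zeta_j=\mathbb E_jD_i\zeta_j=0. \tag{7}$$

Consider the expectation of a bilinear expression in $\zeta_1$ and $\tilde\zeta_2$. If its coefficient does not depend on $z_2$, we may replace $\zeta_1$ by $D_2\zeta_1$, because the discarded term vanishes under $\mathbb E_2$. If the coefficient does not depend on $z_1$, we may likewise replace $\tilde\zeta_2$ by $D_1\tilde\zeta_2$.

For a deterministic unit vector $e$, this gives
$$\mathbb E[\langle e,\zeta_1\rangle\langle e,\zeta_2\rangle]=\mathbb E[\langle e,D_2\zeta_1\rangle\langle e,D_1\zeta_2\rangle]=O(1/n).$$
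Also $\langle e,\zeta_1\rangle=O(1)$. Both bounds are uniform in $e$, so (7) shows that $u^+-v$ is diffuse.

Next let $Q(J)=\langle u^+(J)-v,\tilde u^+(J)-\tilde v\rangle-t$, and decompose
$$Q=Q([n]\setminus\{1,2\})+D_1Q([n]\setminus2)+D_2Q([n]\setminus1)+D_1D_2Q.$$
By Lemma 4, the four terms have orders $1$, $n^{-1/2}$, $n^{-1/2}$ and $n^{-1}$. In $\mathbb E[Q\langle\zeta_1,\tilde\zeta_2\rangle]$, the replacement rule pairs them respectively with
$$\langle D_2\zeta_1,D_1\tilde\zeta_2\rangle,\quad\langle D_2\zeta_1,\tilde\zeta_2\rangle,\quad\langle\zeta_1,D_1\tilde\zeta_2\rangle,\quad\langle\zeta_1,\tilde\zeta_2\rangle.$$
Since $\langle x_1,x_2\rangle$ and $\|x_j\|$ are $O(\sqrt n)$, these have orders $n^{-1/2}$, $1$, $1$ and $n^{1/2}$. Thus $\mathbb E[Q\langle\zeta_1,\tilde\zeta_2\rangle]=O(n^{-1/2})$.

By (7) and exchangeability,
$$\mathbb EQ^2=\mathbb E\big[Q\,(n^{-1}\langle\zeta_1,\tilde\zeta_1\rangle-t)\big]+o(1)=\mathbb E\big[Q([n]\setminus1)\,(\kappa^{-1}\psi_1\tilde\psi_1-t)\big]+o(1).$$
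The hypothesis and Lemma 4 give $\mathbb E_1[\psi_1\tilde\psi_1]=\kappa t+o(1)$. Hence $\mathbb EQ^2\to0$. ∎

The next lemma says that a diffuse direction acts like independent noise, however the teacher depends on $x$.

**Lemma 6.** *Let $\delta$ be diffuse and independent of $z$, with $\|\delta\|^2=t+o(1)$. Let $f=f_p(z)$ be deterministic complex functions that are bounded in $L^2$. For fixed real $\omega$,*
$$\mathbb E_z[fe^{i\omega\delta^Tx}]=e^{-\omega^2t/2}\,\mathbb Ef+o(1),$$
$$\mathbb E_z[xfe^{i\omega\delta^Tx}]=e^{-\omega^2t/2}\big(\mathbb E[xf]+i\omega\delta\,\mathbb Ef\big)+o(1).$$

*Proof.* Both sides are $O(1)$, so convergence in probability suffices. Absorb $\omega$ into $\delta$. By changing $\delta$ to zero on an event of vanishing probability, assume $\|\delta\|\le C$.

Let $\Lambda_k=\mathbb E[f\,\mathrm{He}_k(x)]$ be the Hermite coefficient tensors, so that $\sum_k\|\Lambda_k\|^2/k!\le\mathbb E|f|^2$. The Hermite generating function gives
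$$\mathbb E_z[fe^{i\delta^Tx}]=e^{-\|\delta\|^2/2}\Phi(\delta),\qquad\Phi(\delta)=\sum_{k\ge0}\frac{i^k}{k!}\langle\Lambda_k,\delta^{\otimes k}\rangle. \tag{8}$$

Let $\delta'$ be an independent copy of $\delta$. The second moment matrix of $\delta^{\otimes j}$ has Frobenius norm $(\mathbb E\langle\delta,\delta'\rangle^{2j})^{1/2}$. Contracting $j\ge1$ indices therefore gives
$$\mathbb E\big\|\Lambda_k[\delta^{\otimes j}]\big\|^2\le\|\Lambda_k\|^2\,C^{2j-2}\big(\mathbb E\langle\delta,\delta'\rangle^2\big)^{1/2}. \tag{9}$$
The last factor tends to zero because $\delta$ is diffuse.

Since $\sum_kkC^k/\sqrt{k!}<\infty$, we obtain $\Phi(\delta)-\mathbb Ef\to0$ and $\nabla\Phi(\delta)-i\,\mathbb E[xf]\to0$ in $L^2$. The two claims follow from (8) and its gradient in $\delta$. ∎

### A.2 One round of distillation

Fix $K$ and a sequence of laws along which $(T,S,\varepsilon)$ converges in distribution. In the limit law, define for $t>0$
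$$m(t)=\mathbb E\,\mathrm{Var}(S\mid T,y,H_t),\qquad g_T(t)=\frac1{m(t)}-q_0-\frac1t.$$
We have $m(t)>0$ because $T$ is finite-valued. We have $g_T(t)\ge0$ because $\mathrm{Var}(S\mid y,H_t)=1/(q_0+1/t)$.

Call $\rho$ *attainable* if some program outputs $u$ with $\|u-w\|^2=\rho+o(1)$ along some subsequence. The zero estimator attains $1$. Let $\rho_*$ be the infimum of the attainable values.

**Lemma 7.** *If $\rho$ is attainable and $t=(\sigma^2+\rho)/\kappa$, then $\rho_*\le R(g_T(t))$.*

*Proof.* We first treat the case $g_T(t)>0$.

*Debiasing.* Apply a step with $\phi=y$ to an estimator attaining $\rho$. By Lemma 5 its output is $a=w+\delta$, where $\delta$ is diffuse and $\|\delta\|^2=t+o(1)$.

*Choosing a pseudo-label.* Work in the limit law. Admissible functions of $(T,y,H_t)$ are dense in $L^2$, by uniqueness of Fourier transforms.

Let $W_0$ be the projection of $S$ on the span of $y$ and $H_t$. Its mean squared error is $m_0=1/(q_0+1/t)$. Let $W_1$ be the projection after one admissible function is added to the span. Its error $m_1<m_0$ can be made arbitrarily close to $m(t)$. Set
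$$g'=\frac1{m_1}-\frac1{m_0},\qquad U_\infty=\frac1{g'}\Big(\frac{W_1}{m_1}-\frac{W_0}{m_0}\Big)=:\phi(T,y,H_t).$$
Then $\phi$ is admissible, and $g'$ can be made arbitrarily close to $g_T(t)$.

Each $W_l-S$ is orthogonal to $y$ and $H_t$. Moreover, $\mathbb E[(W_l-S)S]=-m_l$ and $\mathbb E[(W_1-S)(W_0-S)]=m_1$. It follows that
$$U_\infty-S\text{ is orthogonal to }S,\ \varepsilon,\ Z,\qquad\mathbb E(U_\infty-S)^2=1/g'. \tag{10}$$
Gaussian integration by parts in $Z$ now gives $\mathbb E\,\partial_h\phi(T,y,H_t)=0$.

*Its moments in high dimension.* Let $U=\phi(T,y,a^Tx)$. We can write
$$U=\alpha y+\beta S+\beta\,\delta^Tx+\sum_lf_l\,e^{i\omega_l\delta^Tx},$$
where the $f_l$ are bounded continuous functions of $(T,S,\varepsilon)$. Lemma 6 gives
$$\mathbb E_z[xU]=v+\delta\,\mathbb E\,\partial_h\phi(T,y,H_t)+o(1)=v+o(1),$$
where $v=(\alpha+\beta)w+\sum_le^{-\omega_l^2t/2}\,\mathbb E[xf_l]$ is real, bounded and deterministic.

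Next expand $\mathbb E_zU^2$, $\mathbb E_z[US]$ and $\mathbb E_z[Uy]$. Apart from $\beta^2\|\delta\|^2$, each term is covered by the first formula of Lemma 6, or by the inner product of the second with $\delta$. Since $\langle\delta,\mathbb E[xf]\rangle=o(1)$, each limit is obtained by replacing $\delta^Tx$ with $\sqrt tZ$. By (10), the three limits are $1+1/g'$, $1$ and $1$.

In particular, $\langle v,w\rangle\to1$ and $\limsup\|v-w\|^2\le1/g'$. Pass to a subsequence along which $\|v-w\|^2\to\theta/g'$ for some $\theta\in[0,1]$. The Gram matrix of $(w,v)$ then tends to $A$, and the second moment matrix of $(y,U)$ under $\mathbb E_z$ tends to $A+N$, where
$$A=\begin{pmatrix}1&1\\1&1+\theta/g'\end{pmatrix},\qquad N=\begin{pmatrix}\sigma^2&0\\0&(1-\theta)/g'\end{pmatrix}.$$

*Fitting the two responses.* The matrix $A+N$ is positive definite. Hence some invertible $L$ satisfies $LAL^T=\mathrm{diag}(\alpha_1,\alpha_2)$ and $LNL^T=\mathrm{diag}(\beta_1,\beta_2)$. Apply $L$ to $(y,U)$ and to $(w,v)$, obtaining $(U_1,U_2)$ and $(v_1,v_2)$. Write $w=r_1v_1+r_2v_2$, where $(r_1,r_2)$ is the first row of $L^{-1}$.

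Suppose that we have estimators $u_1,u_2$ whose errors $u_l-v_l$ have limiting Gram matrix $\mathrm{diag}(e_1,e_2)$. This holds initially with $u_l=0$ and $e_l=\alpha_l$. Then
$$\mathbb E_z[(U_l-u_l^Tx)(U_k-u_k^Tx)]=(\beta_l+e_l)\mathbf 1\{l=k\}+o(1).$$
Apply a step to $u_l$ with response $U_l$, keeping $a$ fixed. By Lemma 5, the vectors $u_l^+-v_l$ are diffuse and asymptotically orthogonal, and their squared norms tend to $t_l=(\beta_l+e_l)/\kappa$.

The estimators $\alpha_lu_l^+/(\alpha_l+t_l)$ therefore satisfy the same hypothesis, with $e_l$ replaced by $\alpha_lt_l/(\alpha_l+t_l)$. This update is monotone in $e_l$, so its iterates decrease to the largest fixed point in $[0,\alpha_l]$. That fixed point is
$$e_l^*=\int\frac{\alpha_l\beta_l}{\beta_l+\alpha_ls}\,\mu(ds),$$
where the integrand is read as $\alpha_l$ at $s=0$. For $\alpha_l,\beta_l>0$ this is (5). For $\beta_l=0$ both sides equal $\alpha_l(1-\kappa)_+$, and for $\alpha_l=0$ both vanish. Using the estimator $r_1u_1+r_2u_2$, we get $\rho_*\le\sum_lr_l^2e_l^*$.

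To evaluate this sum, consider estimating the first coordinate of $\vartheta\sim\mathcal N(0,A)$ from $\sqrt s\,\vartheta+\mathcal N(0,N)$. In the diagonal coordinates, the Bayes error is $\sum_lr_l^2\alpha_l\beta_l/(\beta_l+\alpha_ls)$. In the original coordinates, it is $1/(1+s/\sigma^2+g'c_\theta(s))$. Integrating over $s$ gives
$$\rho_*\le F(g',\theta)\le R(g').$$
Now let $g'\to g_T(t)$.

If $g_T(t)=0$, run the last iteration with the single response $y$, for which $\alpha_1=1$ and $\beta_1=\sigma^2$. This gives $\rho_*\le R(0)$. ∎

### A.3 Two scalar inequalities

The first inequality transfers a gap from one noise level to another.

**Lemma 8.** *If $\tau>0$ and the limit law has $\mathrm{Gap}_\tau\ge\Delta_\tau(g)$, then for all $t>0$,*
$$q_0+g_T(t)\ge(q_0+g)\min(1,\tau/t).$$

*Proof.* Let $q=q_0+g$, and let
$$\mathcal E(t)=t\exp\big(2I(S;H_t\mid T,y)\big)$$
be the conditional entropy power of $H_t$ given $(T,y)$. The entropy power of $H_\tau$ given $y$ alone is $\tau+1/q_0$. Since $I(T;H_\tau\mid y)\ge\mathrm{Gap}_\tau$, equation (1) gives $\mathcal E(\tau)\le\tau+1/q$.

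For $t\ge\tau$, data processing gives $\mathcal E(t)/t\le\mathcal E(\tau)/\tau$. For $t<\tau$, the entropy power inequality gives $\mathcal E(\tau)\ge\mathcal E(t)+\tau-t$. Its conditional form follows from Jensen's inequality, because $r\mapsto\log(e^r+\tau-t)$ is convex. In both cases,
$$\mathcal E(t)\le t+b,\qquad b=\max(1,t/\tau)/q.$$

Stam's inequality says that Fisher information is at least the reciprocal of entropy power. Apply it given $(T,y)$ and average, again using Jensen's inequality. By Brown's identity, the averaged Fisher information of $H_t$ equals $(t-m(t))/t^2$. Hence
$$\frac{t-m(t)}{t^2}\ge\frac1{t+b},$$
which rearranges to $1/m(t)\ge1/t+1/b$. ∎

The second inequality prevents repeated distillation from stalling.

**Lemma 9.** *The function $\Psi(g)=(q_0+g)(\sigma^2+R(g))$ is strictly increasing on $[0,\infty)$.*

*Proof.* Fix $g>0$ and a maximizer $\theta$ in (2). Write $c=c_\theta(s)$ and $d=1+s/\sigma^2+gc$. Convexity of the reciprocal gives
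$$0\ge F(g,0)-F(g,\theta)\ge g\int\frac{c-s}{d^2}\,\mu(ds). \tag{11}$$

With $\theta$ held fixed,
$$\partial_g\big[(q_0+g)(\sigma^2+F(g,\theta))\big]=\int\frac{\sigma^2d^2+1-c}{d^2}\,\mu(ds)+\frac1{\sigma^2}\int\frac{s-c}{d^2}\,\mu(ds).$$
The second integral is nonnegative by (11). The first is positive, because $\sigma^2d^2\ge\sigma^2+2s$ and $c\le1+s$.

Thus the continuous function $\Psi$ has a positive lower right derivative at every $g>0$. It is therefore strictly increasing. ∎

### A.4 Proof of Theorem 1(b)

Condition (3) implies $\tau>0$. Take any sequence of laws with a fixed $K$ and $\mathrm{Gap}_\tau\ge\Delta_\tau(g)$. By tightness, $(T,S,\varepsilon)$ converges in distribution along a subsequence. Gaussian smoothing and Scheffé's lemma show that $(T,H_\tau)$ converges in total variation. The limit law therefore also has gap at least $\Delta_\tau(g)$.

Set
$$t_*=\frac{\sigma^2+\rho_*}\kappa,\qquad g_*=\big((q_0+g)\min(1,\tau/t_*)-q_0\big)_+.$$
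Apply Lemmas 7 and 8 to attainable values tending to $\rho_*$. Continuity of $R$ gives $\rho_*\le R(g_*)$.

Suppose that $t_*>\tau$. Then $g_*<g$, but by (3),
$$\Psi(g_*)\ge(q_0+g)\frac\tau{t_*}(\sigma^2+\rho_*)=(q_0+g)\kappa\tau\ge\Psi(g).$$
This contradicts Lemma 9. Hence $t_*\le\tau$, so $g_*=g$ and $\rho_*\le R(g)$.

It remains to find one learner for the whole class. Fix $\eta>0$ and enumerate the programs with rational constants. We claim that, for some $m$,
$$\limsup_p\ \sup_P\ \min_{j\le m}\ \mathrm{Risk}_P(\text{program }j)\le R(g)+\eta.$$
Otherwise there are dimensions $p_m\to\infty$ and laws $P_m$ in the class on which the first $m$ programs all have risk above $R(g)+\eta$. Apply the preceding argument and the last part of Lemma 4 to this sequence. Along a subsequence, one fixed rational program has risk below $R(g)+\eta$, which is a contradiction.

The learner holds out $\lceil\sqrt n\rceil$ samples, which does not change $\kappa$, and runs these $m$ programs on the rest. It returns the output with the smallest held-out squared error. All outputs are $O(1)$, so each held-out estimate has error $O(n^{-1/4})$, uniformly in $P$. The selection therefore adds a vanishing amount to the risk. ∎

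## Appendix B. Theoretical analysis: the lower bounds

Draw $w$ and $b$ independently from $\mathcal N(0,I_p/p)$, and put $B=b^Tx$. Each construction below generates a Euclidean teacher output $O$ from $(S,B,\varepsilon)$ through a fixed Markov kernel. Its *nominal gap* is the gap computed when $S$ and $B$ are independent standard Gaussians.

**Lemma 10.** *If the nominal gap exceeds $\Delta$, then $M(\tau,\Delta)$ is at least the limit inferior of the Bayes risk for $w$ given $(x_i,y_i,O_i)_{i\le n}$.*

*Proof.* Mutual information is a supremum over finite partitions. Hence some fixed finite quantization $T$ of $O$ still has nominal gap above $\Delta$.

The law of $(T,y,H_\tau)$ depends only on the Gram matrix of $(w,b)$, and it is continuous in total variation at the identity matrix. With prior probability tending to one, we therefore have $\mathrm{Gap}_\tau\ge\Delta$ and $|\|w\|-1|\le p^{-1/3}$.

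Projecting an estimator onto the ball of radius $2$ does not increase its risk on the class. After this projection, the exceptional event contributes $o(1)$ to its Bayes risk. Finally, revealing $O$ in place of $T$ can only lower the Bayes risk. ∎

### B.1 Gaussian teachers: proof of Theorem 1(a)

The upper bound is attained by ridge regression. For the lower bound, take $O=(y,U)$, where
$$U=S+g^{-1/2}\big(\sqrt\theta\,B+\sqrt{1-\theta}\,\xi\big) \tag{12}$$
and $\xi$ is an independent standard Gaussian. The nominal gap is $\Delta_\tau(g)$.

Given $X$, the posterior factorizes in an eigenbasis of $X^TX/p$. In a direction with eigenvalue $s$, the coordinates $(\tilde w,\tilde b)$ of $\sqrt p\,(w,b)$ are independent standard Gaussians. They are observed through
$$\sqrt s\,\tilde w+\sigma\xi_1,\qquad\sqrt s\big(\tilde w+\sqrt{\theta/g}\,\tilde b\big)+\sqrt{(1-\theta)/g}\,\xi_2, \tag{13}$$
where $\xi_1,\xi_2$ are independent standard Gaussians.

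The posterior variance of $\tilde w$ is $1/(1+s/\sigma^2+gc_\theta(s))$. The Bayes risk therefore tends to $F(g,\theta)$. Apply Lemma 10 with $g'>g$ in place of $g$, let $g'\downarrow g$, and maximize over $\theta$.

The scalar teacher $\sigma^{-2}y+gU$ is sufficient for $S$ in the nominal model. It has the same nominal gap as $(y,U)$, and its Bayes risk is no smaller. The bound thus also holds for quantized scalar Gaussian teachers. ∎

### B.2 Rarely informative teachers: proof of Theorem 1(d)

Let $O$ reveal $y$ and, independently with probability $\pi$, also reveal $S$. The nominal gap is
$$\pi\,I(S;H_\tau\mid y)=\pi\Delta_\tau(\infty).$$

Given the inputs and labels, $w$ is Gaussian with covariance at most $I_p/p$. Each revealed value of $S$ is one linear measurement, so it lowers the trace of this covariance by at most $1/p$. The limit inferior of the Bayes risk is therefore at least $R(0)-\kappa\pi$.

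Apply Lemma 10 and let $\pi\downarrow\Delta/\Delta_\tau(\infty)$. ∎

### B.3 Oscillating teachers: proof of Theorem 1(c)

Assume $\kappa\ge2$ and $\kappa\tau<\sigma^2+R(g)$. By part (d), we may assume $\tau>0$. We will weaken the Gaussian teacher slightly, then restore its gap with a signal that $H_\tau$ resolves better than the learner can.

**Step 1: every maximizer $\theta$ is positive.** The function $\omega(s)=s^2/(1+s/\sigma^2+gs)^2$ is strictly increasing. Hence
$$\partial_\theta F(g,0)=g\int\Big(1-\frac1s\Big)\omega(s)\,\mu(ds)>g\,\omega(1)\Big(1-\frac1{\kappa-1}\Big)\ge0.$$
Fix a maximizer $\theta\in(0,1]$.

**Step 2: a direction that $H_\tau$ resolves better.** Let $C(s)$ be the posterior covariance of $(\tilde w,\tilde b)$ in (13). Define
$$V_{\rm tr}=\frac1\kappa\int sC(s)\,\mu(ds),$$
which is the limiting average posterior covariance of $(S,B)$ over the training points. In the nominal model, let $V_\varnothing$ be the covariance of $(S,B)$ given $(y,U)$, and let $V_\tau$ be its covariance given $(y,U,H_\tau)$.

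For a unit vector $\ell\in\mathbb R^2$, write $v_\bullet=\ell^TV_\bullet\ell$. We claim that $\ell$ can be chosen so that
$$v_\tau<v_{\rm tr}\le v_\varnothing. \tag{14}$$

Suppose first that $\theta<1$. An invertible linear map turns $(y,U)$ into $(S,B)$ plus independent Gaussian noise with covariance $N\succ0$. The first coordinate remains $y$, so $N_{11}=\sigma^2$.

We have $C(s)=(I+sN^{-1})^{-1}$. Put $V=\int C\,d\mu$ and $\Gamma=\kappa(N+V)^{-1}$, and note that $V_{11}=R(g)$. Applying (5) to the eigenvalues of $N$ gives $V^{-1}=I+\Gamma$. These matrices commute, so
$$V_{\rm tr}=\kappa^{-1}N(I-V)=(I+N^{-1}+\Gamma)^{-1}.$$
Also, with $e_1=(1,0)^T$,
$$V_\varnothing=(I+N^{-1})^{-1},\qquad V_\tau=(I+N^{-1}+e_1e_1^T/\tau)^{-1}.$$

It follows that $V_{\rm tr}\preceq V_\varnothing$. If we also had $V_{\rm tr}\preceq V_\tau$, then $\Gamma\succeq e_1e_1^T/\tau$. This would give
$$\tau\ge(\Gamma^{-1})_{11}=\frac{\sigma^2+R(g)}\kappa,$$
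contrary to our assumption. This proves (14) for $\theta<1$.

If $\theta=1$, take $\ell=e_1$. Then $C_{11}(s)=1/(1+g+s/\sigma^2)$, and (5) gives
$$v_\tau^{-1}=q_0+g+\frac1\tau,\qquad v_{\rm tr}^{-1}=q_0+g+\frac\kappa{\sigma^2+R(g)},\qquad v_\varnothing^{-1}=q_0+g.$$
Again (14) holds.

**Step 3: the teacher and its gap.** Use (12) with a parameter $g'$ close to $g$, and put $L=\ell_1S+\ell_2B$. The teacher outputs $O=(y,U,\Theta)$. Given all other variables, the angle $\Theta$ has density
$$1+\eta\cos(\Theta-kL)$$
with respect to the uniform law on the circle. The constants $k>0$ and $\eta\in(0,1)$ are chosen in Step 5.

If $L$ is conditionally Gaussian with variance $v$, then $\Theta$ has a conditional density of the same form with amplitude $\eta e^{-k^2v/2}$. A density of amplitude $a$ has relative entropy $a^2/4+O(a^3)$ with respect to the uniform law. The nominal gap is therefore
$$\Delta_\tau(g')+I(\Theta;H_\tau\mid y,U)=\Delta_\tau(g')+\frac{\eta^2}4\big(e^{-k^2v_\tau}-e^{-k^2v_\varnothing}\big)+o(\eta^2), \tag{15}$$
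as $\eta\to0$ and $g'\to g$ with $k$ fixed.

**Step 4: the angles barely reduce the risk.** Let $\mathcal G=(x_i,y_i,U_i)_{i\le n}$ and $\boldsymbol\Theta=(\Theta_i)_{i\le n}$. Observing the angles reduces the Bayes risk by
$$\mathcal D_p=\mathbb E\big\|\mathbb E[w\mid\mathcal G,\boldsymbol\Theta]-\mathbb E[w\mid\mathcal G]\big\|^2.$$

Let $W$ be $w$ plus independent $\mathcal N(0,mI_p/p)$ noise, where $m$ is a large constant. Replacing $w$ by $W$ does not change $\mathcal D_p$. Given $\mathcal G$, the vector $W$ is Gaussian with covariance at most $(1+m)I_p/p$.

If $Q$ is Gaussian with covariance at most $\lambda I$, the variational formula for relative entropy shows that the means of any $Q'$ and $Q$ are at squared distance at most $2\lambda\,\mathrm{KL}(Q'\|Q)$. Hence
$$\mathcal D_p\le\frac{2(1+m)}p\,I(W;\boldsymbol\Theta\mid\mathcal G). \tag{16}$$

Let $(L_i)$ and $(L_i')$ be independent draws from the posterior given $(\mathcal G,W)$. The information in (16) is at most the expected relative entropy of the law of $\boldsymbol\Theta$ given $(\mathcal G,W)$ with respect to the uniform law. Relative entropy is at most the logarithm of the second moment of the density. Thus
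$$I(W;\boldsymbol\Theta\mid\mathcal G)\le\mathbb E\log\mathbb E\Big[\prod_{i=1}^n\Big(1+\frac{\eta^2}2\cos k(L_i-L_i')\Big)\,\Big|\,\mathcal G,W\Big]. \tag{17}$$

The posterior covariance of $(L_i)$ is
$$\Sigma=X\,\gamma_m(X^TX/p)\,X^T/p.$$
Here $\gamma_m(s)\le1$ is the posterior variance of $\ell_1\tilde w+\ell_2\tilde b$ in (13), with parameter $g'$ and with an extra observation of $\tilde w$ in noise of variance $m$.

For a $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector, Gaussian concentration gives $\log\mathbb Ee^f\le\mathbb Ef+\Lambda^2/2$. The vector $(L_i-L_i')$ is conditionally $\mathcal N(0,2\Sigma)$. Using $1+r\le e^r$ in (17), we obtain
$$I(W;\boldsymbol\Theta\mid\mathcal G)\le\frac{\eta^2}2\sum_i\mathbb Ee^{-k^2\Sigma_{ii}}+\frac{\eta^4k^2n}{4p}\,\mathbb E\|X\|_{\rm op}^2.$$

The law of $\Sigma$ is invariant under orthogonal conjugation, and its operator norm is bounded in probability. Hence $\Sigma_{11}-n^{-1}\operatorname{tr}\Sigma\to0$ in probability, so
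$$\Sigma_{11}\to v_m(g'):=\frac1\kappa\int s\gamma_m(s)\,\mu(ds).$$
The function $v_m$ is continuous, and $v_m(g)\to v_{\rm tr}$ as $m\to\infty$. Combining these bounds gives
$$\limsup_p\mathcal D_p\le(1+m)\kappa\,\eta^2e^{-k^2v_m(g')}+O(\eta^4). \tag{18}$$

**Step 5: choice of constants.** By (14), we can fix $m$ with $v_m(g)>v_\tau$. Set
$$c=\frac{e^{-k^2v_\tau}}{8\Delta_\tau'(g)},\qquad g'=g-c\eta^2.$$

By (15), the nominal gap is
$$\Delta_\tau(g)+\eta^2\Big(\frac18e^{-k^2v_\tau}-\frac14e^{-k^2v_\varnothing}\Big)+o(\eta^2).$$
By (18), the limit inferior of the Bayes risk is at least
$$R(g)+\eta^2\Big(\frac{|\partial_gF(g,\theta)|}{8\Delta_\tau'(g)}\,e^{-k^2v_\tau}-(1+m)\kappa\,e^{-k^2v_m(g)}\Big)+o(\eta^2).$$

We have $\partial_gF<0$, and $v_\tau$ is strictly smaller than both $v_\varnothing$ and $v_m(g)$. Both brackets are therefore positive for large $k$. Fix such a $k$, and then take $\eta$ small. The nominal gap exceeds $\Delta_\tau(g)$, while the limit inferior of the Bayes risk exceeds $R(g)$. Lemma 10 completes the proof. ∎

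## Appendix C. Mutual information for trained students

We prove Proposition 2. Write $\hat w=r(w+\delta)$ with $\delta\perp w$.

For least squares, $r\to1$ and $\|\delta\|^2\to\sigma^2/(\kappa-1)$ in probability. For the ridge estimator with penalty $p\sigma^2$, both $\langle\hat w,w\rangle$ and $\|\hat w\|^2$ tend to
$$\int\frac s{s+\sigma^2}\,\mu(ds)=1-R(0).$$
Hence $\|\delta\|^2\to R(0)/(1-R(0))$, which equals $(\sigma^2+R(0))/\kappa$ by (5). In both cases, rotational symmetry makes $e=\delta/\|\delta\|$ uniform on the unit sphere of $w^\perp$.

Let $f=\mathbf 1\{T=t\}$. Given $S$, let $\Lambda_k(S)$ be the Hermite coefficient tensors of $f$ with respect to the component of $x$ in $w^\perp$. For fixed $e$,
$$\mathbb E_z\big(\mathbb E_z[f\mid S,e^Tx]-\mathbb E_z[f\mid S]\big)^2=\sum_{k\ge1}\frac{\mathbb E_S\langle\Lambda_k(S),e^{\otimes k}\rangle^2}{k!}.$$
By (9) with $C=1$, the average of the right side over $e$ is at most $(p-1)^{-1/2}$.

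Sum over the $K$ values of $t$. Given $\hat w$, the law of $(T,S,e^Tx)$ is then at total variation distance $o_{\mathbb P}(1)$ from that of $(T,S,Z)$, uniformly in $P$. Since $\|\delta\|^2\to\tau>0$, the same holds for the laws of $(T,\hat w^Tx/r)$ and $(T,H_\tau)$. Uniform continuity of mutual information gives
$$I(T;\hat w^Tx)-I(T;H_\tau)\to0$$
in probability.

Finally, $(\hat w^Tx/r,y)$ is Gaussian given $\hat w$, and its covariance approaches that of $(H_\tau,y)$. The two label informations therefore also have the same limit. ∎
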